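# Balanced rates maximize oscillations in 3-stage negative feedback loops with a single nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of three linear first-order stages, closed by a bounded decreasing feedback function, is a strongly 2-cooperative system. Its equilibrium is easiest to destabilize when the three rates are equal. We prove a global nonlinear version of this fact. Fix the feedback function and the product of the rates. If the loop has a periodic orbit, and both ratios between consecutive ordered rates are reduced, then it still has a periodic orbit, and its outermost cycle expands strictly in the phase plane of the output. The equilibrium need not be unstable. Hence the loop is globally asymptotically stable for all rates if and only if it is so for equal rates. We also show that all periodic orbits are hyperbolic for almost all rates. For an odd sigmoidal feedback centered at the equilibrium, we prove that there is at most one periodic orbit, whatever the rates. The results on balancing apply to the Goodwin oscillator with any Hill exponent $m>1$. The uniqueness result does not.

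## 1. Introduction

Strongly 2-cooperative systems have a Poincaré–Bendixson property: a compact omega limit set without equilibria is a periodic orbit (Mallet-Paret and Smith, 1990; Weiss and Margaliot, 2021). Instability of the equilibrium can therefore be used to prove oscillation. Zhu and Smith (1994) obtained stable periodic orbits of 3D competitive systems in this way. Katz et al. (2024, 2025) identified an explicit set of initial conditions that lead to periodic orbits, first in dimension three and then in every dimension. These theorems do not describe how the oscillation depends on the parameters, and they do not apply when a periodic orbit coexists with a stable equilibrium.

The basic example is the loop
$$
\dot x_1=\alpha_1\big(f(x_3)-x_1\big),\qquad 
\dot x_2=\alpha_2(x_1-x_2),\qquad 
\dot x_3=\alpha_3(x_2-x_3),
\tag{1}
$$
with rates $\alpha_i>0$ and a decreasing function $f$. It includes the model of Goodwin (1965). The equilibrium $(e,e,e)$, where $f(e)=e$, is linearly unstable exactly when
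$$
|f'(e)|>H:=\frac{(\alpha_1+\alpha_2)(\alpha_1+\alpha_3)(\alpha_2+\alpha_3)}{\alpha_1\alpha_2\alpha_3}.
$$
The minimum $H=8$ is attained at equal rates. This is the secant condition (Tyson and Othmer, 1978). It supports a standard rule in oscillator design, namely that time scales should be balanced (Novák and Tyson, 2008). Page and Perez-Carrasco (2018) studied this rule for gene rings by linearization and simulation. Arcak and Sontag (2006) derived global stability from secant conditions on sector bounds. Their criterion is only sufficient, and it does not compare the oscillations obtained with different rates.

Here we show that the rule holds globally for (1), for every bounded $C^2$ function $f$ with $f'<0$. Balancing the rates, in the sense of Definition 1, never destroys an oscillation, and it strictly enlarges the outermost one (Theorem 1). Periodic orbits are hyperbolic for almost all rates, and no closed branches of periodic orbits occur along a balancing path (Theorem 2).

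In the plane, conclusions of this type come from the rotated vector fields of Duff (1953). Our substitute is an identity for the second compound equation (Muldowney, 1990). It expresses the effect of balancing as a sum of squares passed through positive linear filters.

We also consider the number of periodic orbits. Tyson (1975) expected the closed orbit of the Goodwin model to be a global attractor. Hastings (1977) treated uniqueness for a step-function feedback. We prove uniqueness, for all rates, when $f$ is an odd sigmoid centered at the equilibrium (Theorem 3). This is a third-order counterpart of the theorem of Levinson and Smith (1942) on Liénard equations. Hill functions lack this symmetry, so we do not settle Tyson's question for them.

## 2. Notation and Preliminary Results

Throughout, $f:\mathbb R\to\mathbb R$ is bounded and $C^2$, and $k:=-f'>0$. After a translation, $e=0$. Let $F:=\sup|f|$ and $D:=d/dt$. Inequalities between vectors are entrywise. Periodic solutions are always non-constant.

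**Normalization.** The output $y:=x_3$ satisfies $\prod_i(1+D/\alpha_i)\,y=f(y)$. Permuting the rates does not change this equation, and multiplying them by a common factor only rescales time. We may therefore assume
$$
(\alpha_1,\alpha_2,\alpha_3)=(\gamma,\beta,\alpha),\qquad \alpha\le\beta\le\gamma,\qquad \alpha\beta\gamma=1 .
$$
Then (1) is equivalent to
$$
p(D)y=f(y),\qquad p(s):=(s+\alpha)(s+\beta)(s+\gamma)=s^3+as^2+bs+1,
\tag{2}
$$
through
$$
x_3=y,\qquad x_2=(1+D/\alpha)y,\qquad x_1=(1+D/\beta)(1+D/\alpha)y .
\tag{3}
$$
Note that $H=ab-1$. We write $v:=\dot y$.

Solutions exist for all real times and approach the box $[-F,F]^3$. The global attractor $\mathcal A$ consists of the orbits that are bounded on $\mathbb R$, and it lies in this box. The equilibrium is globally asymptotically stable (GAS) if and only if $\mathcal A=\{0\}$. We denote by $\mathcal R$ the projection of $\mathcal A$ on the $(y,v)$-plane, and by $|\mathcal R|$ its area.

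**Alternating vectors.** Call $d\in\mathbb R^3\setminus\{0\}$ *alternating* if $(d_1,-d_2,d_3)\ge0$ or $(d_1,-d_2,d_3)\le 0$. We use 2-cooperativity in the following form.

**Lemma 1.** *Let $d(t)$ be the difference of two solutions of (1), or a solution of a variational equation of (1). If $d(t_0)$ is alternating, then $d_1(t)$ is unbounded as $t\to-\infty$.*

*Proof.* The vector $u(\tau):=(d_1,-d_2,d_3)(t_0-\tau)$ satisfies
$$
u_1'=\gamma(u_1+\bar k u_3),\qquad u_2'=\beta(u_1+u_2),\qquad u_3'=\alpha(u_2+u_3),
\tag{4}
$$
with a continuous coefficient $\bar k(\tau)>0$. If $u(0)\ge0$ and $u(0)\neq0$, then all entries are positive for $\tau>0$, and $u_1'\ge\gamma u_1$. ∎

**Reduction to the plane.** Invariant Lipschitz surfaces are a familiar feature of competitive systems, going back to Hirsch (see Smith, 1995, Ch. 3). For (1) there is a direct construction. Let $\Sigma$ be the set of states whose first coordinate stays bounded in backward time. This set is invariant and contains $\mathcal A$.

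**Lemma 2.** *The set $\Sigma$ is the graph $\ddot y=h(y,v)$ of a locally Lipschitz function on $\mathbb R^2$.*

*Proof.* If $x_1>F$ or $x_1<-F$ at some time, then in backward time $x_1$ tends to $+\infty$ or $-\infty$, respectively. Fix $(x_2,x_3)$. The initial values of $x_1$ leading to these two outcomes form disjoint, non-empty open sets. Some value belongs to neither, and it gives a point of $\Sigma$.

Now take two distinct points in a bounded subset of $\Sigma$, with difference $d$. The time-one transition matrix of (4) is uniformly bounded. Its first column is bounded below by the corresponding column for $\bar k=0$, which is strictly positive. So there is $\varepsilon>0$ such that $|d_2|+|d_3|\le\varepsilon|d_1|$ makes the difference alternating one time unit earlier. Lemma 1 excludes this. Thus $x_1$ is a locally Lipschitz function of $(x_2,x_3)$ on $\Sigma$, and (3) gives the claim. ∎

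The flow on $\Sigma$ is that of the planar system $\dot y=v$, $\dot v=h(y,v)$, whose only equilibrium is the origin. We call its closed orbits *cycles*. They correspond one-to-one to the periodic orbits of (1).

Cycles surround the origin, so they are nested. Each cycle meets the transversal ray $\ell:=\{y=0,\ v>0\}$ exactly once and runs clockwise. Its outward normal is $(-\dot v,v)$, and it encloses the area $\int_0^Tv^2dt$, where $T$ is its period.

**Lemma 3.** *Every limit set of an orbit in $\mathcal R$ is the origin or a cycle. Moreover, either the equilibrium is GAS, or there is an outermost cycle and $\mathcal R$ is the closed disc that it bounds.*

*Proof.* We first exclude homoclinic orbits. There are none if the linearization at the origin is Hurwitz. Otherwise, $p(s)+k(0)$ has a root $s_0<-\gamma$ and two non-real roots with non-negative real part.

Suppose that $x(t)$ is homoclinic. Its crossings of $\ell$ are monotone, so they cannot accumulate at the origin in both time directions. Hence $y$ has constant sign on a half-line. Choose $t_n$ tending to infinity along this half-line. A subsequence of $x(t_n+\cdot)/|x(t_n)|$ converges to a non-zero solution of the linearized equation whose output does not change sign on $\mathbb R$. An oscillatory component would dominate as $t\to+\infty$, so this output is a multiple of $e^{s_0t}$. By (3), $x(t_n)$ is alternating for large $n$. This contradicts Lemma 1.

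The first statement now follows from the Poincaré–Bendixson theorem (Hartman, 1964, Ch. VII). A non-constant, non-periodic orbit in $\mathcal R$ has distinct alpha and omega limit sets, and it lies inside the outer one, which is a cycle. Thus, if $\mathcal R\ne\{0\}$, it is the union of the closed discs bounded by cycles. A point of the compact set $\mathcal R$ with maximal $y$ lies on a cycle, and this cycle is outermost. ∎

**The second compound equation.** Let $y$ be a $T$-periodic solution. Write $k=k(y(t))$ and $L:=p(D)+k$, so that $Lv=0$. Multiplying (2) and $Lv=0$ by $v$ and integrating gives the standard identities (cf. Forger, 2011)
$$
\int_0^T\dot v^2\,dt=b\int_0^Tv^2\,dt,\qquad \int_0^T(k-H)\,v^2\,dt=0 .
\tag{5}
$$
Set
$$
A_1:=\alpha+\beta,\quad A_2:=\alpha+\gamma,\quad A_3:=\beta+\gamma,
$$
$$
P(s):=(s+A_1)(s+A_2)(s+A_3)=(s+a)(s^2+as+b)-1 .
$$
In particular, $P(0)=H$. For a function $\xi$, define
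$$
W[\xi]:=v\dot\xi-\dot v\xi .
$$
Thus $W[\xi]>0$ means that the variation $(\xi,\dot\xi)$ points out of the cycle.

**Lemma 4.**

*(a) If $L\xi=\psi$ with $\psi\in C^1$, then*
$$
\big(P(D)-k\big)W[\xi]=(D+a)(v\psi)+\dot v\psi .
\tag{6}
$$

*(b) The Floquet multipliers of the orbit are $1,\mu,\nu$, with $0<\nu<\min\{1,\mu\}$.*

*(c) The solutions of $P(D)W=kW$ with $W(t+T)=\mu W(t)$ are the multiples of one function $W_*$, which satisfies $W_*>0$ and $(D+A_1)W_*>0$.*

*Proof.* Let $W=W[\xi]$ and $Z:=\dot v\ddot\xi-\ddot v\dot\xi$. Direct differentiation gives
$$
(D^2+aD+b)W=Z+v\psi,\qquad (D+a)Z=(1+k)W+\dot v\psi .
$$
Eliminating $Z$ proves (a).

The transition matrix of (4) over one period is similar to the inverse monodromy matrix. It is positive, with diagonal entries greater than one. Its Perron root $1/\nu$ is therefore simple, strictly dominant and greater than one. Liouville's formula gives $\mu\nu=e^{-aT}$, so $\mu>0$. This proves (b).

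The computation in (a) applies to any pair of solutions of $L\xi=0$. Hence $P(D)W=kW$ is the second compound of this equation, and its multipliers are $\mu$, $\nu$ and $\mu\nu$. The strictly largest is $\mu$. In the variables $W$, $(D+A_1)W$ and $(D+A_2)(D+A_1)W$, the compound equation is cooperative and irreducible. Perron's theorem gives (c). ∎

## 3. Balancing the Rates

The normalized rates are determined by the vector of ratios
$$
\rho:=(\beta/\alpha,\ \gamma/\beta)\in[1,\infty)^2 .
$$
We write $\mathcal R(\rho)$ and $H(\rho)$, keeping $f$ fixed.

**Definition 1.** The rates with ratios $\tilde\rho$ are *more balanced* than those with ratios $\rho$ if $\tilde\rho\le\rho$ and $\tilde\rho\ne\rho$. The *balancing path* from $\rho$ to $\tilde\rho$ is given by $\rho_i(\theta):=\rho_i^{1-\theta}\tilde\rho_i^{\,\theta}$, $\theta\in[0,1]$.

Our main result is the following.

**Theorem 1.** *Let $f$ be bounded and $C^2$, with $f'<0$. Suppose that (1) has a periodic orbit for the ratios $\rho$, and let $\tilde\rho$ be more balanced. Then (1) has a periodic orbit for $\tilde\rho$, and*
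$$
\mathcal R(\rho)\subset\operatorname{int}\mathcal R(\tilde\rho),\qquad 
H(\rho)\,|\mathcal R(\rho)|<H(\tilde\rho)\,|\mathcal R(\tilde\rho)| .
$$
*In particular, the largest value of the output on the attractor strictly increases, and the smallest strictly decreases.*

Taking $\tilde\rho=(1,1)$ and using Lemma 3 gives an exact nonlinear form of the secant condition.

**Corollary 1.** *For such $f$, the equilibrium of (1) is GAS for all positive rates if and only if it is GAS for $\alpha_1=\alpha_2=\alpha_3=1$. For all rates, $|\mathcal R(\rho)|\le \frac{8}{H(\rho)}|\mathcal R(1,1)|$.*

The same method gives information on all the cycles.

**Theorem 2.** *Let $f$ be as in Theorem 1, and fix a balancing path.*

*(a) Every hyperbolic attracting cycle expands strictly as $\theta$ increases.*

*(b) For almost every $\theta$, all periodic orbits are hyperbolic. Consequently, the same holds for almost all rates.*

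*(c) The periodic orbits with $0<\theta<1$ form a one-dimensional manifold, and none of its components is a closed loop.*

The proofs rest on two lemmas. Fix a balancing path, a value $\theta_0\in[0,1)$, and a $T$-periodic solution $y$ at $\theta_0$. Primes on $a$, $b$, $H$ and on return times denote derivatives in $\theta$ at $\theta_0$. If $y_\theta$ is a $C^1$ family of solutions through $y$, then $\xi:=\partial_\theta y_\theta$ satisfies
$$
L\xi=\psi,\qquad \psi:=-a'\dot v-b'v .
\tag{7}
$$

On continuous $T$-periodic functions, let $G_i:=(D+A_i)^{-1}$, that is,
$$
(G_i\phi)(t)=\int_0^\infty e^{-A_is}\phi(t-s)\,ds .
$$
Each $G_i$ maps a non-zero function $\phi\ge0$ to a strictly positive function. Put $G:=G_1G_2G_3$ and $K\phi:=G(k\phi)$.

The right-hand side of (6) need not have a sign. The next lemma shows that it becomes positive once $G$ is applied.

**Lemma 5.** *With $\psi$ as in (7), the function $S:=G\big[(D+a)(v\psi)+\dot v\psi\big]$ is strictly positive, and*
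$$
\int_0^TS\,dt=-\frac{H'}{H}\int_0^Tv^2\,dt .
\tag{8}
$$

*Proof.* Write $\frac{d}{d\theta}\log\rho_i=-3c_i$, where $c_1,c_2\ge0$ are not both zero. Since $\alpha\beta\gamma=1$, the logarithmic derivatives of $\alpha,\beta,\gamma$ are $2c_1+c_2$, $\ c_2-c_1$ and $-c_1-2c_2$. From $a=\alpha+\beta+\gamma$ and $b=1/\alpha+1/\beta+1/\gamma$ we obtain
$$
\begin{aligned}
\delta_1&:=-a'=c_1(\beta+\gamma-2\alpha)+c_2(2\gamma-\alpha-\beta),\\
\delta_2&:=-b'+\tfrac12A_1a'=\tfrac12(\beta-\alpha)\big[c_1(3\gamma-2\alpha-\beta)+c_2(\beta-\alpha)\big].
\end{aligned}
$$
The rates are not all equal, because $\theta_0<1$. Hence $\delta_1>0$ and $\delta_2\ge0$. With $\eta:=\dot v+\frac12A_1v$, we have $\psi=\delta_1\eta+\delta_2v$.

Observe that $v\eta=\frac12(D+A_1)v^2$, that $a-\frac12A_1=\frac12(A_2+A_3)$, and that $A_1+A_2+A_3=2a$. Therefore
$$
\begin{aligned}
(D+a)(v\eta)+\dot v\eta&=\eta^2+\tfrac14\big[(D+A_2)+(D+A_3)\big](D+A_1)v^2,\\
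(D+a)v^2+\dot vv&=\tfrac12\big[(D+A_1)+(D+A_2)+(D+A_3)\big]v^2 .
\end{aligned}
$$
Applying $G$ cancels every derivative:
$$
S=\delta_1\Big[G\eta^2+\tfrac14(G_2+G_3)v^2\Big]+\tfrac12\delta_2\,(G_1G_2+G_1G_3+G_2G_3)\,v^2>0 .
\tag{9}
$$

Finally, $G$ divides mean values by $H$. By the first identity in (5),
$$
H\int_0^TS\,dt=\int_0^T(av+\dot v)\psi\,dt=-(ab'+a'b)\int_0^Tv^2dt .
$$
This is (8). ∎

Shift time so that $y(0)=0$ and $r_0:=v(0)>0$. Let $\Pi_\theta$ be the local return map to the plane $\{y=0\}$, in the coordinates $(r,q)=(\dot y,\ddot y)$. At the fixed point, its derivative has eigenvalues $\mu$ and $\nu$.

An eigenvector for $\mu$ gives a solution $w$ of $Lw=0$, independent of $v$, such that $w(0)=0$ and $w(t+T)-\mu w(t)$ is a multiple of $v$. By Lemma 4(c), $W[w]$ is a non-zero multiple of $W_*$. Since $W[w](0)=r_0\dot w(0)$, *this eigenvector has a non-zero $r$-component.*

If $\mu=1$, the center manifold theorem (Kuznetsov, 2004, Ch. 5) therefore provides a $C^1$ family of locally invariant curves $q=C(r,\theta)$, which contain all nearby fixed points. On these curves the return map has the form
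$$
r\mapsto r+\Delta(r,\theta),\qquad \Delta(r_0,\theta_0)=\Delta_r(r_0,\theta_0)=0 .
$$
Let $y(t;r,\theta)$ be the solution with initial data $(0,r,C(r,\theta))$. In this case we take $w:=\partial_ry$ at $(r_0,\theta_0)$, and normalize $W_*=W[w]>0$.

**Lemma 6.**

*(a) If $\mu<1$, then for $\theta$ slightly greater than $\theta_0$ the continued cycle lies strictly outside the given one, and the product of $H$ and the enclosed area is strictly larger.*

*(b) If $\mu=1$, then $\Delta_\theta(r_0,\theta_0)>0$.*

*Proof.* (a) The implicit function theorem gives a $C^1$ family of periodic solutions $y_\theta$ with periods $T_\theta$. Its derivative satisfies $\xi(t+T)=\xi(t)-T'v(t)$, so $W:=W[\xi]$ is $T$-periodic. By (6) and (7),
$$
W=KW+S .
\tag{10}
$$

Write $W_*=e^{\lambda t}U$, with $U>0$ periodic and $\lambda=T^{-1}\log\mu<0$. Lemma 4(c) implies $\lambda>-A_1$, and $U=P(D+\lambda)^{-1}(kU)$. The kernel of $(D+A_i+\lambda)^{-1}$ dominates that of $G_i$, so $KU\le U$.

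Let $c:=\min(W/U)$. If $c\le0$, then (10) gives $W\ge cKU+S>cU$ everywhere, contradicting the definition of $c$. Hence $W>0$, and the cycle moves outward at every point. Equation (10) then gives $W>S$. The derivative of the enclosed area is $\int_0^TW\,dt$, so (8) proves the remaining claim.

(b) Let $\xi:=\partial_\theta y(t;r_0,\theta)$, and let $T_\theta$ be the return time of this solution. Invariance of the curves gives
$$
y(t+T_\theta;r_0,\theta)=y\big(t;r_0+\Delta(r_0,\theta),\theta\big).
$$
Differentiating, we get $\xi(t+T)=\xi(t)-T'v(t)+\Delta_\theta w(t)$. Therefore
$$
W[\xi]=\frac{\Delta_\theta}{T}\,t\,W_*+V,
$$
where $V$ is $T$-periodic. Substitute this in (6), use $(P(D)-k)(tW_*)=\frac{dP}{ds}(D)W_*$, and apply $G$. The result is
$$
V-KV=S-\frac{\Delta_\theta}{T}(G_1+G_2+G_3)W_* .
$$
Since $KW_*=W_*$, the left-hand side is non-positive at a point where $V/W_*$ is minimal. As $S>0$, this forces $\Delta_\theta>0$. ∎

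*Proof of Theorem 1.* Write $\mathcal R_\theta:=\mathcal R(\rho(\theta))$ and $\Phi(\theta):=H(\rho(\theta))|\mathcal R_\theta|$. We first prove a local statement:

(∗) If $\theta_0<1$ and $\mathcal R_{\theta_0}$ is a disc, then $\mathcal R_{\theta_0}\subset\operatorname{int}\mathcal R_\theta$ and $\Phi(\theta_0)<\Phi(\theta)$ for all $\theta$ slightly greater than $\theta_0$.

Apply the constructions above to the outermost cycle at $\theta_0$. No point of the section with $r>r_0$ has a bounded backward orbit, since it would belong to $\mathcal A$ and project outside $\mathcal R_{\theta_0}$. If $\mu>1$, the unstable curve of the return map would contain such points. Thus $\mu\le1$. For $\mu<1$, (∗) follows from Lemma 6(a).

Let $\mu=1$. Suppose that $\Delta(r_1,\theta_0)\ge0$ for some $r_1>r_0$ close to $r_0$. Then the reduced return map sends $[r_0,r_1]$ onto an interval containing $[r_0,r_1]$. So $r_1$ has a backward orbit in this interval, which is impossible. Hence $\Delta(r,\theta_0)<0$ for all $r>r_0$ close to $r_0$.

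On the other hand, Lemma 6(b) gives $\Delta(r_0,\theta)>0$ for $\theta$ slightly greater than $\theta_0$. There are therefore fixed points $r(\theta)>r_0$, with $r(\theta)\to r_0$ as $\theta\downarrow\theta_0$. Because $\Delta_r=0$ and $\Delta_\theta>0$ at $(r_0,\theta_0)$,
$$
\theta-\theta_0=o\big(r(\theta)-r_0\big).
$$
The corresponding periodic solution equals $y+(r(\theta)-r_0)(w+o(1))$, in $C^2$ on bounded time intervals. Since $W[w]=W_*>0$, its cycle lies strictly outside the given one. The enclosed area increases by $(r(\theta)-r_0)\big(\int_0^TW_*dt+o(1)\big)$, while $H$ changes only by $o(r(\theta)-r_0)$. This proves (∗).

By Lemma 3, $\mathcal R_0$ is a disc. By (∗), there is $\theta_1\in(0,1)$ with $\mathcal R_0\subset\operatorname{int}\mathcal R_{\theta_1}$ and $\Phi(0)<\Phi(\theta_1)$. Consider
$$
I:=\{\theta\in[\theta_1,1]\ :\ \mathcal R_{\theta_1}\subseteq\mathcal R_\theta,\ \ \Phi(\theta_1)\le\Phi(\theta)\}.
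$$
A limit of complete orbits in $[-F,F]^3$ is a complete orbit of the limiting system in the same box. So the compact set $\mathcal R_\theta$ is upper semicontinuous in $\theta$, and so is its area. Hence $I$ is closed. By (∗), its maximum cannot be less than one. Thus $1\in I$, and Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* Part (a) is contained in Lemma 6(a).

Let $\mathcal P$ be the set of triples $(r,q,\theta)$, with $r>0$ and $0<\theta<1$, such that $(0,r,q)$ is the initial state of a periodic solution. A cycle meets $\ell$ only once. So each periodic orbit corresponds to one point of $\mathcal P$, and locally $\mathcal P$ is the zero set of $\Pi_\theta-\mathrm{id}$.

By Lemma 4(b), an orbit is non-hyperbolic exactly when $\mu=1$. Near such an orbit, Lemma 6(b) describes $\mathcal P$ as a $C^1$ graph $\theta=\Theta(r)$. The non-hyperbolic orbits on this graph are the critical points of $\Theta$. The critical values of a $C^1$ function of one variable form a null set, and countably many such graphs cover all non-hyperbolic orbits. This proves (b) along the path. Fubini's theorem gives the statement for almost all rates.

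For (c), let $N$ be the derivative of $\Pi_\theta-\mathrm{id}$ with respect to $(r,q)$. The vector
$$
\tau:=\big(-\operatorname{adj}(N)\,\partial_\theta\Pi_\theta,\ \det N\big)\in\mathbb R^3
$$
is continuous on $\mathcal P$ and lies in the kernel of $[\,N\ \ \partial_\theta\Pi_\theta\,]$. Its $\theta$-component is $(1-\mu)(1-\nu)$. When $\mu=1$, invariance of the center manifold gives
$$
\partial_\theta\Pi_\theta+N(0,C_\theta)^\top=\Delta_\theta\,(1,C_r)^\top .
$$
In that case $\operatorname{adj}(N)N=0$ and $\operatorname{adj}(N)(1,C_r)^\top=(\nu-1)(1,C_r)^\top$. So the $r$-component of $\tau$ is $(1-\nu)\Delta_\theta>0$.

Thus $\tau$ never vanishes, and $\mathcal P$ is a $C^1$ curve oriented by $\tau$. Its projection on the $(r,\theta)$-plane is an immersion, and it is injective by Lemma 2. A closed component would project to a simple closed $C^1$ curve. At the points of such a curve where $\theta$ is maximal and minimal, the oriented tangents have $r$-components of opposite signs. But $\mu=1$ at both points, so both components are positive. This contradiction proves (c). ∎

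## 4. Uniqueness of the Periodic Orbit

We call $f$ *sigmoidal* if $k=-f'$ is non-decreasing up to some point and non-increasing after it. Recall that the equilibrium has been moved to the origin.

**Theorem 3.** *Let $f$ be bounded and $C^2$, with $f'<0$, and let the rates be arbitrary.*

*(a) If $f$ is sigmoidal, or if the two smallest rates are equal, then every cycle is a strictly convex curve in the $(y,\dot y)$-plane.*

*(b) Suppose that $f$ is odd and that $|f'|$ is strictly decreasing on $[0,\infty)$. If $|f'(0)|\le H$, then the equilibrium is GAS. If $|f'(0)|>H$, then there is exactly one periodic orbit. It is hyperbolic, and it attracts every solution outside the one-dimensional stable manifold of the equilibrium.*

*Proof.* (a) Along a periodic orbit, $\dot x$ is a bounded solution of the variational equation. By Lemma 1, it is never alternating. In view of (3), the zeros of $v$ are therefore simple. A simple closed curve with nowhere vanishing curvature is strictly convex. So it suffices to prove $v\ddot v-\dot v^2<0$ between two consecutive zeros $t_0<t_2$ of $v$. We take $v>0$ there. The other case follows by replacing $v$ with $-v$.

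Put $z:=\dot v/v$. We must show $\dot z<0$, and this holds near $t_0$. Suppose that $t_1$ is the first zero of $\dot z$, and let $z_1:=z(t_1)$. The equation $Lv=0$ reads
$$
\ddot z+(3z+a)\dot z+p(z)+k=0 .
$$
Since $\ddot z(t_1)\ge0$, we obtain
$$
p(z_1)+k(y(t_1))\le0 .
\tag{11}
$$
At $t_1$ we have $(v,\dot v,\ddot v)=v\cdot(1,z_1,z_1^2)$. If $z_1\le-\beta$, then (3) makes $\dot x(t_1)$ alternating. So $z_1>-\beta$, and $p(z_1)<0$ forces $-\beta<z_1<-\alpha$. This is already a contradiction if $\alpha=\beta$.

Otherwise, $p(s)-p(z_1)$ has three real roots, with
$$
s_3<-\gamma,\qquad -\beta<s_2\le s_1<-\alpha,\qquad z_1\in\{s_1,s_2\},
$$
and
$$
(D-s_1)(D-s_2)(D-s_3)v=-\big(k+p(z_1)\big)v .
\tag{12}
$$
The function $y$ is monotone on $[t_0,t_2]$ and $f$ is sigmoidal. Hence $k\le k(y(t_1))$ on at least one of $[t_0,t_1]$ and $[t_1,t_2]$. By (11), the right-hand side of (12) is non-negative on that interval.

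Suppose that the interval is $[t_1,t_2]$. The function $v(t)-v(t_1)e^{z_1(t-t_1)}$ vanishes at $t_1$ together with its first two derivatives. The operator in (12) has a positive impulse response, so this function is non-negative. This contradicts $v(t_2)=0$.

Suppose that the interval is $[t_0,t_1]$. At $t_0$ we have $\dot x_3=0$ and $\dot x_2>0$. Since $\dot x$ is not alternating, $\dot x_1>0$, that is, $\ddot v+(\alpha+\beta)\dot v>0$. As $s_1+s_3<-(\alpha+\beta)$, both $(D-s_3)(D-s_1)v$ and $(D-s_1)v$ are positive at $t_0$. By (12), the first remains positive on $[t_0,t_1]$, and then so does the second. Thus $z_1>s_1$, again a contradiction.

(b) Consider any cycle. Its reflection through the origin is a cycle enclosing the same area. Cycles are nested, so the two coincide. By (a), the upper half of the cycle is the graph of a strictly concave function $V>0$ on an interval $(-M,M)$. The lower half is the graph of $-V(-y)$.

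Since $k$ is even, the second identity in (5) becomes
$$
\int_0^M\big(k(y)-H\big)\big(V(y)+V(-y)\big)\,dy=0 .
\tag{13}
$$
So $k-H$ changes sign exactly once in $(0,M)$, from positive to negative, say at $y_0$. In particular $k(0)>H$. If $k(0)\le H$, there are thus no cycles, and Lemma 3 gives global asymptotic stability.

The function $\log V$ is strictly concave, so $\omega(y):=1/(V(y)V(-y))$ is strictly increasing on $(0,M)$. Using $dt=dy/v$ and then (13),
$$
\int_0^T(k-H)\,dt=2\int_0^M\big(k(y)-H\big)\big(V(y)+V(-y)\big)\big(\omega(y)-\omega(y_0)\big)\,dy<0 .
\tag{14}
$$

By Lemma 4(c), the periodic function $\sigma:=\dot W_*/W_*$ satisfies $\sigma>-A_1$, has mean $T^{-1}\log\mu$, and solves
$$
\ddot\sigma+(3\sigma+2a)\dot\sigma+P(\sigma)=k .
$$
The polynomial $P$ is convex and increasing on $[-A_1,\infty)$. Averaging and applying Jensen's inequality gives
$$
P\Big(\frac{\log\mu}{T}\Big)\le\frac1T\int_0^Tk\,dt .
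\tag{15}
$$
By (14), the right-hand side is less than $H=P(0)$. Hence $\mu<1$, and every periodic orbit is hyperbolic and attracting.

Let $k(0)>H$. The equilibrium is then a hyperbolic saddle with a one-dimensional stable manifold, and Lemma 3 provides an outermost cycle $\Gamma$. An attracting cycle is not the alpha limit set of another orbit. So every non-periodic orbit in $\mathcal R$ tends to the origin in backward time. This applies to the points just inside $\Gamma$, so there is no other cycle.

It follows that $\mathcal A\setminus\{0\}$ lies in the basin of the periodic orbit, which is open in $\mathbb R^3$. A solution whose omega limit set is not $\{0\}$ must therefore enter this basin. ∎

## 5. Two Case Studies

### 5.1. The Goodwin oscillator

Consider
$$
\dot z_1=-\alpha_1z_1+\frac1{1+z_3^m},\qquad \dot z_2=-\alpha_2z_2+z_1,\qquad \dot z_3=-\alpha_3z_3+z_2
\tag{16}
$$
on $\mathbb R^3_{\ge0}$, with $m>1$. Rescaling $z_1$ and $z_2$ gives (1), with $y=z_3$ and
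$$
f(y)=\frac{\Lambda}{1+y^m},\qquad \Lambda:=\frac1{\alpha_1\alpha_2\alpha_3}.
$$
Rates with the same product thus have the same feedback function and the same time normalization.

Along a bounded complete orbit, $y$ is a weighted average of past values of $f(y)$. Therefore $f(\Lambda)\le y\le\Lambda$. We can redefine $f$ to the left of a sufficiently small positive number so that it is $C^2$ and sigmoidal on $\mathbb R$, with $f'<0$ and values in $(0,\Lambda)$. This does not change the attractor, and our theorems give the following.

**Corollary 2.** *Fix $m>1$ and the product of the degradation rates in (16).*

1. *If the model oscillates, then it also oscillates for all more balanced rates, and the outermost cycle in the $(z_3,\dot z_3)$-plane expands strictly.*
2. *Every cycle is strictly convex in this plane.*
3. *For almost all rates with the given product, all periodic orbits are hyperbolic.*

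Yamada et al. (2026) reported numerically that a phase-plane projection of the Goodwin cycle has no inflection points. Item 2 proves this property for the end product $z_3$.

**Example 1.** Katz et al. (2024) consider the rates $0.5,\,0.4,\,0.6$ with $m=10$, and show that the equilibrium is unstable. Here $H=8.25$. Replacing all three rates by $0.12^{1/3}$ produces a cycle that strictly surrounds every cycle of the original model. The area it encloses is larger by a factor greater than $33/32$.

### 5.2. Saturating feedback and hidden oscillations

Let $f(y)=-\tanh(gy)$, with $g>0$. Theorems 1 and 3 give the complete bifurcation diagram.

**Corollary 3.** *For this feedback, the equilibrium of (1) is GAS if $g\le H$. If $g>H$, there is a unique periodic orbit. It attracts almost all solutions, and its cycle expands strictly when the rates are made more balanced.*

**Example 2.** This example shows that Theorem 1 applies to oscillations that linearization cannot detect. Fix $\rho\ne(1,1)$ and $g>H(\rho)$. Let $\chi$ be a smooth, odd, increasing diffeomorphism of $\mathbb R$ that equals the identity outside $[-\varepsilon,\varepsilon]$ and has $\chi'(0)<8/g$. Set $\tilde f:=f\circ\chi$.

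Since $|\tilde f'(0)|<8$, the equilibrium of the modified loop is exponentially stable for every choice of rates. However, $\sup|\tilde f-f|\to0$ as $\varepsilon\to0$, and the periodic orbit in Corollary 3 is asymptotically stable. For small $\varepsilon$, solutions of the modified loop that start on this orbit stay near it. So the equilibrium is not GAS, and Lemma 3 gives a periodic orbit for the ratios $\rho$. By Theorem 1, the modified loop oscillates for all more balanced rates, and its outermost cycle is largest when the rates are equal.

## 6. Discussion

For a three-stage loop with one decreasing nonlinearity, the rates that favor instability of the equilibrium also favor oscillations of finite amplitude. Whether such a loop can oscillate at all, and how large its output range can be, are both decided by the single equation $(1+D)^3y=f(y)$.

Identity (9) uses the fact that there are three stages, joined by two linear links. We make no claim for longer chains or for rings with several nonlinear links. Theorem 1 also does not compare two sets of rates when one ratio decreases and the other increases.

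Uniqueness for the Hill function is not proved here. The symmetry of $f$ enters the stability proof in Theorem 3(b) only through (14). Inequality (15) holds for every admissible $f$, so any periodic orbit along which the time average of $|f'|$ is below $H$ is attracting. A full answer to Tyson's question would also have to handle the orbits on which this average is at least $H$.
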